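\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\proj}{\operatorname{proj}}

\title{On the Number of Nodes that Sinusoidal Nash Seeking Can Support
under Ergodic State Dependent Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinusoidal perturbations let distributed nodes seek a Nash equilibrium from
payoff measurements alone. We ask whether this works when the payoffs depend on
a state that is only known to be stationary and ergodic, and we find a threshold
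in the number of nodes. Let $N$ nodes with actions in intervals use a learning
rate of order $1/k$ and an amplitude of order $k^{-\gamma}$, $0<\gamma\le1/3$,
and let the payoffs be bounded in $C^\beta$, $\beta>1$. If $\gamma(N+1)<\beta$
and the expected game has a variationally stable equilibrium, then for almost
all frequencies the scheme converges to it almost surely from every initial
point. No mixing is needed. If $\gamma(N+1)>\beta$, the noise is bounded and the
frequencies are integer multiples of one base frequency, then every game has an
arbitrarily small zero-mean ergodic perturbation that destroys global
convergence: for almost every base frequency the scheme, started late enough in
a suitable ball, converges to a wrong point with high probability. For
independently chosen frequencies we give a noise-free counterexample whenever
$\gamma N>\beta$. With Lipschitz gradients, amplitude $k^{-1/4}$ and one base
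frequency, six nodes are safe and eight are not.
\end{abstract}

\section{Introduction}
Consider $N$ non-cooperative nodes in a changing environment. At time $k$, node
$j$ picks a scalar action $a_{j,k}$ and learns one number,
\[
\tilde r_{j,k}=r_j(S_k,\ba_k)+\xi_{j,k},
\]
where $r_j$ is its payoff function, $\ba_k$ is the action vector, $S_k$ is a
hidden state and $\xi_{j,k}$ is noise. In sinusoidal Nash seeking, each node adds
a small sinusoid to its action and correlates its payoff with that sinusoid.
Hanif, Tembine, Assaad and Zeghlache \cite{HTAZ} proposed this method for state
dependent payoffs, because disturbances such as wireless fading are correlated
in time.

A correlated state can resonate with a sinusoid, so some frequencies must be
avoided. A stationary signal has only countably many spectral lines, which
suggests that a generic frequency is always safe. We show that this is true for
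a small number of nodes and false for a large one.

$\bullet$ Sinusoidal Nash seeking for deterministic payoffs is analyzed in
\cite{FKB}, where the frequencies are rational multiples of a common one. Almost
sure convergence with vanishing amplitudes and state independent noise is proved
in \cite{SJS}. In \cite{HTAZ} the fluctuation of the state is treated as a
martingale difference, and for general ergodic states it is assumed that the
state averages out along the trajectory. The deterministic analysis in \cite{WC}
likewise imposes joint conditions on the perturbation and the noise. With state
dependent payoffs, such conditions are the difficult part: the disturbance
depends on the iterate, and the iterate depends on the frequency.

$\bullet$ Random perturbations \cite{Spall} avoid this difficulty, because each
new perturbation is independent of the past. They tolerate colored, state
dependent or Markovian noise \cite{Gran,RSS,PCGB}. In static monotone games they
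converge for any number of nodes under standard strictness conditions \cite{BLM},
with error of order $k^{-1/4}$ in the smooth strongly monotone case \cite{DFR}.

$\bullet$ A player who \emph{knows} the frequency of another can use it to move
the limit of the scheme \cite{TJCKP}. The environments constructed here know
neither the frequencies nor the phases, and their state does not react to the
nodes.

\subsection{Contribution}
Let $\beta$ be the smoothness of the payoffs and $k^{-\gamma}$, $\gamma\le1/3$,
the order of the amplitude.
\begin{itemize}
\item If $\gamma(N+1)<\beta$, Theorem \ref{T1} gives global almost sure
convergence to a variationally stable equilibrium, for every stationary ergodic
state and almost all frequencies.
\item If $\gamma(N+1)>\beta$ and there is one base frequency, Theorem \ref{T2}
shows that global convergence can fail for every expected game, at almost every
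base frequency. A small ripple in the payoffs makes the nodes write the binary
digits of their frequency into their own actions, and the digits already written
keep them in resonance.
\item For independently chosen frequencies, Theorem \ref{T3} gives a monotone
game in which global convergence fails when $\gamma N>\beta$. Independence
therefore moves the threshold by at most one node.
\end{itemize}
To our knowledge, neither convergence under ergodicity alone for this
fixed-frequency scheme nor the existence of such a threshold was known.

Several tools are borrowed. The convergence proof combines the ODE method
\cite{KC} with a discrete form of nonlinear Young integration \cite{Young,CG}.
Fourier estimates that control a differential equation at almost every frequency
are familiar from spectral theory \cite{CK}. The counterexamples use Adler's phase
locking mechanism \cite{Adler}, and their coding of an interval by a fractal set
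is in the spirit of Whitney \cite{Whitney}.

\subsection{Structure of the paper}
Section \ref{S2} describes the game and the algorithm, and Section \ref{S3} states
the results. Section \ref{S4} applies them to power control, and Section \ref{S5}
lists what remains open. The theorems are proved in Appendices \ref{AA} and
\ref{AB}.

\subsection{Notations}
Table \ref{tab1} lists the main symbols. For $\theta>0$, the norm
$\|f\|_\theta$ bounds the derivatives of $f$ up to order $i=\lceil\theta\rceil-1$
and the $(\theta-i)$-H\"older constants of those of order $i$. Thus $\theta=2$
means a Lipschitz gradient. The supremum norm is $\|f\|_0$.

\begin{table}[h]
\centering
\caption{Summary of notations}\label{tab1}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$\mathcal A=\prod_j\mathcal A_j$ & action box\\
$a_{j,k}$, $\hat a_{j,k}$ & action and intermediary variable of node $j$\\
$\Omega_j$, $\phi_j$ & frequency and phase of node $j$\\
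$\lambda_k$, $b_k$ & learning rate and amplitude\\
$|\cdot|$ & Euclidean norm, or length of an interval or word\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation and Algorithm}\label{S2}
Each $\mathcal A_j$ is a compact interval with nonempty interior. The state
process is not affected by the actions. The payoffs are measurable and defined
for $\ba\in\R^N$, although only their values near $\mathcal A$ matter.

\begin{defi}[State-independent Nash equilibrium]
A point $\ba^*\in\mathcal A$ is a state-independent Nash equilibrium if each
$a_j^*$ maximizes $\E\,r_j(S,\cdot,\ba^*_{-j})$ over $\mathcal A_j$.
\end{defi}

We write $F_j(\ba)=\E\,\partial_jr_j(S,\ba)$ and $F=(F_1,\dots,F_N)$.

\subsection{Learning algorithm}
Put $s_{j,k}=\sin(\Omega_jk+\phi_j)$ and $g_k=2\lambda_k/b_k$. Starting at an index
$k_0\ge1$ from $\hat\ba_{k_0}\in\mathcal A$, node $j$ plays and updates by
\begin{align}
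a_{j,k}&=\hat a_{j,k}+b_ks_{j,k},\label{alg1}\\
\hat a_{j,k+1}&=\proj_{\mathcal A_j}\{\hat a_{j,k}+g_ks_{j,k}\tilde r_{j,k}\}.\label{alg2}
\end{align}
A large $k_0$ simply means small initial gains.

\begin{rem}[Relation to earlier schemes]
The recursion in \cite{HTAZ} has a fixed amplitude and runs its sinusoids on the
clock $\sum_{i\le k}\lambda_i$. It aims at a neighborhood of the equilibrium. To
study exact convergence we let the amplitude vanish and use the clock $k$, as in
\cite{SJS}. All our results concern \eqref{alg1}--\eqref{alg2}.
\end{rem}

\subsection{Interpretation of the algorithm}
By Taylor's formula, the increment in \eqref{alg2} is
\begin{equation}\label{taylor}
\underbrace{g_ks_{j,k}r_j(S_k,\hat\ba_k)}_{\text{carrier}}
+\underbrace{2\lambda_ks_{j,k}\sum_is_{i,k}\partial_ir_j(S_k,\hat\ba_k)}_{\text{gradient}}
+\underbrace{g_ks_{j,k}\xi_{j,k}}_{\text{noise}}+o(\lambda_k).
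\end{equation}
The carrier is $1/b_k$ times larger than the gradient term, and only its
oscillation makes it harmless.

The following count is a heuristic for the threshold. A ripple of height $b_k$ in
the payoff competes with the gradient if it oscillates at the node's frequency.
In $C^\beta$ it needs width $\eta=b_k^{1/\beta}$, so $\mathcal A$ has room for
$\eta^{-N}$ ripples, each with its own tone. The iterate takes $k\eta$ steps to
cross one, so the tone need only be right to within $1/(k\eta)$. Together the
ripples can cover a band of width $\eta^{-N-1}/k\asymp k^{\gamma(N+1)/\beta-1}$.

\section{Main results}\label{S3}
\begin{assu}[A1: Gains]
$\lambda_k=z/k$ and $b_k=bk^{-\gamma}$, with $z,b>0$ and $0<\gamma\le1/3$. This
includes the customary exponents $1/3$, $1/4$ and $1/6$.
\end{assu}
\begin{assu}[A2: Smoothness]
$\beta>1$ and $\sup_{j,S}\|r_j(S,\cdot)\|_\beta<\infty$.
\end{assu}
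\begin{assu}[A3: State and noise]
$(S_k)$ is stationary and ergodic. Each $(\xi_{j,k})_k$ is a martingale difference
sequence with bounded variances.
\end{assu}
\begin{assu}[A4: Variational stability]
There is $\ba^*\in\mathcal A$ such that $\langle F(\ba),\ba^*-\ba\rangle>0$ for all
$\ba\in\mathcal A\setminus\{\ba^*\}$.
\end{assu}
Under A4, $\ba^*$ is the unique state-independent Nash equilibrium. The expected
game is \emph{monotone} if $\langle F(\ba)-F(\ba'),\ba-\ba'\rangle\le0$ on
$\mathcal A$. If this inequality is strict for $\ba\ne\ba'$, then A4 holds.

\subsection{Convergence below the threshold}
\begin{thm}[Global Convergence]\label{T1}
Assume A1--A4 and $\gamma(N+1)<\beta$. There is a Lebesgue null set
$\mathcal E\subset\R$ with the following property. If the numbers $\Omega_j$,
$2\Omega_j$ and $\Omega_i\pm\Omega_j$ $(i\ne j)$ lie outside $\mathcal E$, then
$\ba_k\to\ba^*$ almost surely, for all phases, every $k_0$ and every initial point.
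\end{thm}

The set $\mathcal E$ depends on the game, the state law and the gains. The
condition holds for almost every vector $(\Omega_1,\dots,\Omega_N)$. It also holds
for almost every $\omega$ when $\Omega_j=n_j\omega$ with distinct positive integers
$n_j$.

\subsection{Failure above the threshold}
In the counterexamples the state is a binary counter, the \emph{odometer}: $S_0$ is
an infinite string of independent fair bits, and $S_{k+1}=S_k+1$ with carry. It is
a stationary ergodic process on a compact space.

\begin{thm}[One Base Frequency]\label{T2}
Assume A1, $\beta>1$ and $\gamma(N+1)>\beta$. Fix payoffs $\bar r_j(\ba)$ with
$\|\bar r_j\|_\beta<\infty$, positive integers $n_j$, an open ball
$\mathcal B\subset\mathcal A$ and $\epsilon_0>0$. There are functions $f_j(S,\ba)$ of
the odometer state, vanishing for $\ba\notin\mathcal B$, with
\[
\E f_j(S,\cdot)=0,\qquad\sup_S\|f_j(S,\cdot)\|_\beta\le\epsilon_0,
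\]
such that the following holds for $r_j=\bar r_j+f_j$, any phases and any bounded
martingale difference noise. For almost every $\omega\in(0,2\pi)$ there are a point
$\ba^\dagger(\omega)\in\mathcal B$ and open balls $\mathcal V_{k_0}(\omega)$ such
that, with $\Omega_j=n_j\omega$,
\[
\inf_{\hat\ba_{k_0}\in\mathcal V_{k_0}(\omega)}
\mathbb P\big(\ba_k\to\ba^\dagger(\omega)\big)\longrightarrow1
\qquad(k_0\to\infty).
\]
\end{thm}

The expected game is unchanged, and $\mathcal B$ may be far from its equilibrium.
The same environment works for almost every $\omega$. The balls
$\mathcal V_{k_0}(\omega)$ shrink as $k_0$ grows, but they come from a countable
family. Hence some fixed initialization fails on a set of frequencies of positive
measure.

\begin{thm}[Independent Frequencies]\label{T3}
Assume A1, $\beta>1$ and $\gamma N>\beta$. There is a noise-free game on
$[-1,1]^N$ with odometer state that satisfies A2--A4 with $\ba^*=0$, has a smooth
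monotone expected game, and has the following property. For almost every
$(\Omega_1,\dots,\Omega_N)$ and all sufficiently large $k_0$, there is a nonempty
open set of initial points from which $a_{1,k}\to1$, for all phases and all
initial states.
\end{thm}

Fix $\beta>1$, $N$ and distinct positive integers $n_j$. Call $\gamma\in(0,1/3]$
\emph{safe} if, in every model satisfying A1--A4 and for almost every $\omega$, the
scheme with $\Omega_j=n_j\omega$ converges to $\ba^*$ almost surely from every
initialization.

\begin{coro}[Cost of a Safe Tuning]\label{C1}
The exponent $\gamma$ is safe if $\gamma<\beta/(N+1)$ and is not safe if
$\gamma>\beta/(N+1)$. For safe $\gamma$, bounded noise and almost every $\omega$,
\[
\limsup_{k\to\infty}\,k^{\beta/(N+1)}|\ba_k-\ba^*|>0.
\]
\end{coro}
\begin{proof}
Use Theorem \ref{T1}, and Theorem \ref{T2} with an expected game satisfying A4 and
$\ba^*\notin\mathcal B$. For the last claim,
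$a_{j,k+1}-a_{j,k}=b_k(s_{j,k+1}-s_{j,k})+O(g_k)$, where $g_k=o(b_k)$ and
$s_{j,k+1}-s_{j,k}\not\to0$.
\end{proof}

\begin{rem}[Random perturbations]
If the $s_{j,k}$ are replaced by fresh independent signs $\pm1/\sqrt2$, the carrier
and the cross terms in \eqref{taylor} become martingale differences with summable
variances. The classical argument at the end of Appendix \ref{AA} then gives
convergence for every $N$. The threshold is a cost of using sinusoids.
\end{rem}

\section{Example: Power Control in an Interference Channel}\label{S4}
In the application of \cite{HTAZ}, the state is a matrix of channel gains
$G_{ij}\ge0$, the actions are transmit powers, and after normalization
\[
r_j(G,\ba)=\log\Big(1+\frac{a_jG_{jj}}{1+\sum_{i\ne j}a_iG_{ij}}\Big)-\kappa_0a_j.
\]
Let $\mathcal A_j=[a_{\min},a_{\max}]$ with $a_{\min}>b$, and let the gains be
bounded, stationary and ergodic. After a cutoff away from the actions played, A2
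holds for every $\beta$. Moreover,
\[
\partial_iF_j(\ba)=-\E\Big[G_{jj}G_{ij}\Big(1+\sum_la_lG_{lj}\Big)^{-2}\Big].
\]
If the direct gains are bounded away from zero and the cross gains are small
enough, the symmetric part of this matrix is negative definite and A4 holds.
Theorem \ref{T1} then gives global convergence at almost all frequencies, for any
number of links and however long the memory of the fading.

When only finite smoothness is known, as for a measured goodput curve, the
guarantees depend on the number of nodes. Table \ref{tab2} gives three cases.

\begin{table}[h]
\centering
\caption{Thresholds for customary tunings}\label{tab2}
\begin{tabular}{ccccc}
\hline
$\beta$&$\gamma$&Converges&Can fail, one base frequency&Can fail, independent\\ \hline
2&$1/3$&$N\le4$&$N\ge6$&$N\ge7$\\
2&$1/4$&$N\le6$&$N\ge8$&$N\ge9$\\
3&$1/6$&$N\le16$&$N\ge18$&$N\ge19$\\ \hline
\end{tabular}
\end{table}

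\section{Concluding remarks}\label{S5}
\begin{description}
\item[Work Presented:] For a variationally stable game and gains as in A1,
ergodicity and a generic base frequency guarantee global convergence when
$\gamma(N+1)<\beta$. They do not when $\gamma(N+1)>\beta$.
\item[Scope of the Counterexamples:] They are worst-case constructions that
refute global convergence. They do not show that a typical initial point is
trapped, or that physical fading produces such traps.
\item[Open Cases:] We do not settle the equality $\gamma(N+1)=\beta$, the range
$\gamma N\le\beta\le\gamma(N+1)$ for independent frequencies, or other gain
schedules. Theorem \ref{T1} gives no rate of convergence.
\end{description}

\appendix
\section{Convergence: Proof of Theorem \ref{T1}}\label{AA}
In both appendices $\bx_k=\hat\ba_k$. Constants may depend on the model and the
frequencies, but not on the time or the scale. The proof has three steps.
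\begin{itemize}
\item At almost every frequency, the carrier sums at a frozen action are small.
\item A dyadic argument transfers this bound to the moving iterate.
\item The gradient term is averaged and A4 is applied.
\end{itemize}
The following standard fact handles the projection, one coordinate at a time.

\begin{lem}\label{Lproj}
Let $x_{k+1}=\proj\{x_k+v_k+u_k\}$ and $x'_{k+1}=\proj\{x'_k+v_k\}$ on an interval,
with $x_{k_1}=x'_{k_1}$. Then
$|x_l-x'_l|\le\max_{k_1\le k\le l}|\sum_{k\le i<l}u_i|$.
\end{lem}
\begin{proof}
Suppose $x_l>x'_l$, and let $k<l$ be the last index with $x_k\le x'_k$. The
projection is monotone and 1-Lipschitz, so $x_{i+1}-x'_{i+1}\le x_i-x'_i+u_i$ for
$k\le i<l$. Sum over $i$. The other case is symmetric.
\end{proof}

\subsection{Frozen actions}
Fix a small $\epsilon>0$ and consider the block $[n,2n)$ with $n=2^L$. After a
smooth cutoff, the payoffs have a common compact support in $\ba$. Let $r_j^n$ be
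the convolution of $r_j$ with a smooth compactly supported kernel of width
$\varrho=n^{-(\gamma+\epsilon)/\beta}$, with integral one and vanishing moments of
orders $1,\dots,\lceil\beta\rceil$. The standard mollifier estimates give, uniformly
in the state and for each fixed $\sigma\ge0$,
\begin{equation}\label{moll}
\|r_j-r_j^n\|_0\le Cn^{-\gamma-\epsilon},\qquad\|r_j^n\|_1\le C,\qquad
\|r_j^n\|_{H^\sigma}\le C(1+\varrho^{\beta-\sigma-\epsilon}),
\end{equation}
where $H^\sigma$ is the $L^2$ Sobolev space. Below, $I$ and $J$ range over the dyadic
subintervals of the block, including singletons. Define
\[
A_I(\ba)=\Big(\sum_{k\in I}g_ks_{j,k}r_j^n(S_k,\ba)\Big)_j,\qquad
V_\theta(I)^2=\sum_{J\subseteq I}\|A_J\|_\theta^2,\qquad V_\theta=V_\theta([n,2n)),
\]
and let $\Gamma_k(\ba)$ be the vector with entries
$2s_{j,k}\sum_is_{i,k}\partial_ir_j(S_k,\ba)-F_j(\ba)$.

\begin{lem}\label{Lfrozen}
There is a null set $\mathcal E$ such that, under the frequency condition of
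Theorem \ref{T1}, the following hold almost surely. For all large $L$,
\begin{equation}\label{Vbound}
V_\theta^2\le n^{-1+\gamma\max\{2,(N+2\theta)/\beta\}+C_1\epsilon},
\qquad\theta\in\{0,\tfrac12,1\},
\end{equation}
where $C_1\ge1$ depends only on $N$ and $\beta$. Also
$l^{-1}\sum_{k\le l}\Gamma_k\to0$ uniformly on $\mathcal A$.
\end{lem}
\begin{proof}
Fix a state path and put $\sigma=N/2+\theta+\epsilon$. Sobolev embedding gives
$\|\cdot\|_\theta\le C\|\cdot\|_{H^\sigma}$. By Parseval's identity in $H^\sigma$
and \eqref{moll},
\[
\int_0^{2\pi}\sum_J\Big\|\sum_{k\in J}g_ke^{\mathrm ik\nu}r_j^n(S_k,\cdot)\Big\|_\theta^2d\nu
\le CLn^{2\gamma-1}\big(1+\varrho^{2\beta-N-2\theta-4\epsilon}\big).
\]
By Markov's inequality and the Borel--Cantelli lemma, for almost every $\nu$ the
integrand is eventually at most $n^\epsilon$ times the right side. Taking
$\nu=\Omega_j$ gives \eqref{Vbound} for all phases.

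For a bounded sequence $(\alpha_k)$, we have
$l^{-1}\sum_{k\le l}\alpha_ke^{\mathrm ik\nu}\to0$ for almost every $\nu$. Indeed,
Parseval's identity gives this along the squares, and boundedness fills the gaps.
Apply it to $\partial_ir_j(S_k,\ba)$ for $\ba$ in a countable dense set. By Fubini's
theorem, outside a deterministic null set $\mathcal E$ of values of $\nu$, all these
properties hold almost surely.

For $i\ne j$, the product $2s_{i,k}s_{j,k}$ is a sum of sinusoids of frequencies
$\Omega_i\pm\Omega_j$, and $2s_{j,k}^2-1$ has frequency $2\Omega_j$. Birkhoff's
theorem handles the remaining term $\partial_jr_j-F_j$. So the averages of
$\Gamma_k$ tend to zero on a dense set. They do so uniformly because the $\Gamma_k$
are equicontinuous.
\end{proof}

\subsection{The moving iterate}
\begin{lem}\label{Lmove}
Almost surely, the sums of the carrier and of the noise in \eqref{taylor} over
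subintervals of $[n,2n)$ tend to zero uniformly as $L\to\infty$.
\end{lem}
\begin{proof}
By \eqref{moll}, replacing $r_j$ by $r_j^n$ changes the carrier sums by
$O(n^{-\epsilon})$. Put
\[
Y_I=\sum_{k\in I}A_{\{k\}}(\bx_k),\qquad
M_I=\Big(\sum_{k\in I}g_ks_{j,k}\xi_{j,k}\Big)_j,\qquad
[Y]_I^2=\sum_{J\subseteq I}|Y_J|^2.
\]
Define $[M]_I$ in the same way, and let $R_I=[Y]_I+[M]_I$ and $[M]=[M]_{[n,2n)}$.
Any subinterval of $I$ is a disjoint union of $O(L)$ dyadic intervals. The two sums
over it are therefore at most $C\sqrt L[Y]_I$ and $C\sqrt L[M]_I$. Since
$\E[M]^2\le CLn^{2\gamma-1}$, almost surely $[M]^2\le n^{2\gamma-1+\epsilon}$ for
large $L$. This settles the noise.

The increment before projection is $A_{\{k\}}(\bx_k)+M_{\{k\}}+O(1/n)$. Lemma
\ref{Lproj} with $v_k=0$ gives
\begin{equation}\label{osc}
|\bx_k-\bx_l|\le C|J|/n+C\sqrt L\,R_J\qquad(k,l\in J).
\end{equation}
Let $\bx_J$ be the iterate at the left end of $J$, and let $J^+$ be the right half of
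$J$. Repeated bisection gives the identity
\[
Y_I=A_I(\bx_I)+\sum_{J\subseteq I,\ |J|>1}\big(A_{J^+}(\bx_{J^+})-A_{J^+}(\bx_J)\big).
\]
Split the segment from $\bx_J$ to $\bx_{J^+}$ into two parts, with lengths bounded by
the two terms of \eqref{osc}. The summand is then at most
\[
C\|A_{J^+}\|_{1/2}(|J|/n)^{1/2}+C\sqrt L\,\|A_{J^+}\|_1R_J.
\]
We have $\sum_{J\subseteq I}|J|\le CL|I|$ and $\sum_{J\subseteq I}R_J^2\le CLR_I^2$.
The Cauchy--Schwarz inequality yields
\[
|Y_I|\le\|A_I\|_0+CV_{1/2}(I)(L|I|/n)^{1/2}+CLV_1(I)R_I.
\]
Apply this to every dyadic subinterval of $I$ and take the $\ell^2$ norm:
\[
[Y]_I\le V_0(I)+CLV_{1/2}(I)(|I|/n)^{1/2}+CL^{3/2}V_1(I)R_I.
\]
Call $I$ \emph{quiet} if $V_1(I)\le L^{-2}$. For quiet $I$ and large $L$, the last
term is at most $R_I/2$, so
\begin{equation}\label{quiet}
[Y]_I\le2V_0(I)+[M]_I+CLV_{1/2}(I)(|I|/n)^{1/2}.
\end{equation}
Singletons are quiet because $\|A_{\{k\}}\|_1\le Cg_k$. Hence the maximal quiet
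intervals partition the block. Each generation contains at most $L^4V_1^2$
intervals that are not quiet, so the partition has at most $1+2L^5V_1^2$ members.
Sum \eqref{quiet} over the partition and use Cauchy--Schwarz again. Every carrier
sum is at most
\begin{equation}\label{total}
CL^3\big\{V_{1/2}+(1+V_1)(V_0+[M])\big\}+O(n^{-\epsilon}).
\end{equation}

It remains to compare exponents. By \eqref{Vbound} and $\gamma(N+1)<\beta$, the
quantities $V_0$, $V_{1/2}$ and $[M]$ decay like powers of $n$ if $\epsilon$ is small.
Also $V_1(V_0+[M])\le2n^{-1+\mu+C_1\epsilon}$, where
\[
\mu=\max\Big\{2\gamma,\ \frac{\gamma(N+1)}\beta,\ \gamma+\frac{\gamma(N+2)}{2\beta}\Big\}.
\]
The third entry is less than $\gamma+\frac12+\frac\gamma{2\beta}\le1$, since
$\gamma\le1/3$ and $\beta>1$. So $\mu<1$, and \eqref{total} tends to zero for small
$\epsilon$.
\end{proof}

\subsection{Averaging and conclusion}
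Lemmas \ref{Lproj} and \ref{Lmove} give $|\bx_k-\bx_l|\le C|k-l|/n+o(1)$ on the block.
Cut the block into $Q$ nearly equal pieces, and freeze $\bx_k$ and $n\lambda_k$ on
each. Let $n\to\infty$ and then $Q\to\infty$. By Lemma \ref{Lfrozen} and
equicontinuity, the sums of $\lambda_k\Gamma_k(\bx_k)$ over subintervals tend to zero
uniformly. In view of \eqref{taylor},
\[
\bx_{k+1}=\proj_{\mathcal A}\{\bx_k+\lambda_kF(\bx_k)+\mathbf u_k\},
\]
where the sums of $\mathbf u_k$ over subintervals of the block are uniformly $o(1)$.
By Lemma \ref{Lproj}, the sequence defined by $\bx'_n=\bx_n$ and
$\bx'_{k+1}=\proj_{\mathcal A}\{\bx'_k+\lambda_kF(\bx_k)\}$ stays within $o(1)$ of
$\bx_k$. Put $\Delta_k=|\bx_k-\ba^*|^2$. Expanding $|\bx'_{i+1}-\ba^*|^2$ and summing
gives
\[
\Delta_l\le\Delta_k-2\sum_{k\le i<l}\lambda_i\langle F(\bx_i),\ba^*-\bx_i\rangle+o(1),
\qquad n\le k\le l\le2n.
\]
Fix $\alpha>0$. If $\Delta\ge\alpha$ throughout a late block, then by A4 and
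compactness it drops by a fixed positive amount over that block. Otherwise it is at
most $2\alpha$ at the end of the block. So eventually $\Delta\le2\alpha$ at the ends of
blocks and $\Delta\le3\alpha$ inside them. Thus $\bx_k\to\ba^*$, and $\ba_k\to\ba^*$
because $b_k\to0$. \qed

\section{Counterexamples: Proofs of Theorems \ref{T2} and \ref{T3}}\label{AB}
Both proofs have the same three ingredients.
\begin{itemize}
\item A tree in the action space codes the binary digits of a frequency.
\item A wave in the payoff carries the iterate if its tone is nearly right.
\item The error in the tone pushes the iterate into the correct branch, where it
meets a finer wave with a better tone.
\end{itemize}

\subsection{Scales and the tree}
Put $d=N$ for Theorem \ref{T2} and $d=N-1$ for Theorem \ref{T3}. In both cases
$\gamma(d+1)>\beta$, so $d\ge3$. Choose $\epsilon>0$ with
$(3\beta+7)\epsilon\le(\gamma(d+1)-\beta)/d$. Let $\tau=1+1/d+5\epsilon$ and, for a small
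constant $h_0>0$, define
\begin{align*}
h_m&=h_02^{-m(1/d+\epsilon)},&\eta_m&=2^{-m(1/d+3\epsilon)},&B_m&=2^{-\epsilon m}\eta_m^\beta,\\
P_m&=2^{\lceil m(1+\epsilon)\rceil},&T_m&=2^{\lceil\tau m\rceil},&\delta_m&=\pi2^{-m}.
\end{align*}
At level $m$ these are the edge length, wavelength, wave height, beat length, time
scale and frequency resolution. Put $\ell_m=\eta_mP_m\delta_m$, so that
$\ell_m\asymp2^{\epsilon m}\eta_m\asymp2^{-\epsilon m}h_m$.

Call a time $k$ \emph{$m$-admissible} if $|\log_2k-\tau m|\le\epsilon m/2$. For such
$k$ and large $m$, the number $G=g_kB_m/2$ satisfies
\begin{equation}\label{scales}
kG=\frac{zB_m}{b_k}\ge2^{5\epsilon m},\qquad\frac{h_m}{P_m}=o(G),\qquad
g_k+b_k+\frac{P_m}k=o(\eta_m).
\end{equation}
The first bound follows from the choice of $\epsilon$, and the second from
$kh_m/P_m\le C2^{7\epsilon m/2}$. For the third, use $g_k=o(b_k)$, $b_k=o(B_m)$ and
$P_m/k\le C2^{-\epsilon m/2}\eta_m$.

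Let $\mathbf e_1,\mathbf e_2,\dots$ run cyclically through the coordinate vectors of
$\R^d$. For a word $w\in\{-1,1\}^m$ put
\[
\bc_w=\bc_\emptyset+\sum_{l\le m}w_lh_l\mathbf e_l,\qquad
\omega_w=\pi+\sum_{l\le m}w_l\delta_l.
\]
Let $E_w$ be the segment joining $\bc_w$ to its parent vertex. Let $\mathcal H_w$ be
the hyperplane through that parent vertex orthogonal to $E_w$.

\begin{lem}\label{Ltree}
There is $c\in(0,1)$ such that $\operatorname{dist}(E_w,E_{w'})\ge3ch_{|w|}$ whenever
$|w|\le|w'|$ and the two edges have no common vertex, and
$\operatorname{dist}(E_w,\bc_{w'})\ge3ch_{|w|}$ for each child $w'$ of $w$.
\end{lem}
\begin{proof}
Let $q=2^{-1-d\epsilon}<1/2$ and $|u|=l$. In the direction $\mathbf e_l$, the subtree
rooted at $\bc_u$ extends at most $h_lq/(1-q)$ from $\bc_u$. So it lies at distance at
least $h_l(1-2q)/(1-q)$ from $\mathcal H_u$. The edge of the parent of $u$ lies in
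$\mathcal H_u$. The edge and subtree of the sibling of $u$ lie in the opposite closed
half-space. If $w'$ descends from $w$, take for $u$ the prefix of $w'$ of length
$|w|+1$. Otherwise take the shortest prefix of $w'$ that is not a prefix of $w$.
\end{proof}

For $\omega\in(0,2\pi)$ let $w(m)$ be the word of length $m$ with
$|\omega-\omega_{w(m)}|\le\delta_m$, and put
$\vartheta_m=(\omega-\omega_{w(m)})/\delta_m$. The next letter is the sign of
$\vartheta_m$. By the Borel--Cantelli lemma, almost every $\omega$ satisfies
\begin{equation}\label{gap}
m^{-2}\le|\vartheta_m|\le1\qquad\text{for all large }m.
\end{equation}

\subsection{Waves and phase locking}
Let $p=S\bmod P_m$. A \emph{beat} of level $m$ is a run of $P_m$ steps in which $p$ goes
from $0$ to $P_m-1$. A \emph{wave} of level $m$ for node $j$, on an open convex set
$K$, with tone $\nu$ and displacement $D$, is
\begin{equation}\label{wave}
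\pm B_m\psi_K(\ba)\cos\Big(\nu p+\frac{a_j-(p/P_m)D(\ba)}{\eta_m}\Big).
\end{equation}
The sign is constant on each beat. The cutoff $\psi_K$ takes values in $[0,1]$, is
supported in $K$, equals $1$ at distance at least $\eta_m$ from the complement of $K$,
and has derivatives of order $i$ bounded by $C_i\eta_m^{-i}$. The \emph{core} of $K$
consists of the points at distance at least $2\eta_m$ from its complement. We use two
types of displacement:
\begin{itemize}
\item[(a)] $D(\ba)=\text{const}-a_j$, with $|D|\le Ch_m$ on $K$;
\item[(b)] $D$ is smooth, with derivatives of each order $i\ge0$ bounded by
$C_i\ell_mh_m^{-i}$.
\end{itemize}
In both cases the derivatives of order $i$ of \eqref{wave} are $O(B_m\eta_m^{-i})$. By
interpolation, a sum of level $m$ waves on disjoint sets has
\begin{equation}\label{norm}
\|\cdot\|_\beta\le CB_m\eta_m^{-\beta}=C2^{-\epsilon m}.
\end{equation}

The payoffs will be $r_j=\bar r_j+f_j$, where $f_j$ is a sum of waves. Assume that no
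$\Omega_j$ is in $\pi\mathbb Z$ and that the noise is bounded. Then
$|\bx_{k+1}-\bx_k|\le Cg_k$. Hence $g_k\bar r_j(\bx_k)$ changes by $O(1/k)$ per step, and
$g_k\bar r_j(\ba_k)=g_k\bar r_j(\bx_k)+O(1/k)$. Summation by parts gives
\begin{equation}\label{back}
\Big|\sum_{k\le i<l}g_is_{j,i}\bar r_j(\ba_i)\Big|\le C\Big(g_k+\frac{l-k}k\Big),
\qquad k<l\le2k.
\end{equation}
By Azuma's inequality and a union bound, with probability tending to one as
$k_0\to\infty$,
\begin{equation}\label{noise}
\Big|\sum_{k\le i<l}g_is_{j,i}\xi_{j,i}\Big|\le g_k\sqrt{l-k}\,\log k
\qquad\text{for all }j\text{ and }k_0\le k<l\le2k.
\end{equation}

\begin{lem}[Locking]\label{Llock}
Assume \eqref{noise} and let $m$ be large. Consider consecutive $m$-admissible steps
within one beat. Suppose that at these steps $\bx_k$ is in the core of $K$, the
projection is inactive, $f_j(S_k,\ba_k)$ is given by \eqref{wave} with
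$|\Omega_j-\nu|\le C\delta_m$, and $|f_i(S_k,\ba_k)|\le B_m$ for all $i$. Then
\[
Z_k=x_{j,k}-(p/P_m)D(\bx_k)-\eta_m(\Omega_j-\nu)p
\]
stays within $7\eta_m$ of its initial value. This includes the iterate produced by the
last step, with $p=P_m$ if that step ends the beat.
\end{lem}
\begin{proof}
Absorb the sign of \eqref{wave} into its phase. Let $\varphi_k$ be that phase at
$\bx_k$, minus $\Omega_jk+\phi_j$. Then $\varphi_k=Z_k/\eta_m+\text{const}$. We have
$b_k=o(\eta_m)$, and $g_k$ varies by a factor $1+o(1)$ over a beat. So the wave
contributes
\begin{equation}\label{adler}
G\big(-\sin\varphi_k+\sin(2\Omega_jk+2\phi_j+\varphi_k)+o(1)\big)
\end{equation}
to $x_{j,k+1}-x_{j,k}$, where $G$ is evaluated at the first step.

Cut time into windows of length $W=\lfloor\eta_m/(mG)\rfloor$. Since
$G\le g_k\eta_m$, we have $W\to\infty$ and $WG\sim\eta_m/m$. Within a window, the sums
\eqref{back} and \eqref{noise} are $o(WG)$. Indeed $kG\to\infty$, and
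\[
\Big(\frac{g_k\sqrt W\log k}{WG}\Big)^2\le\frac{Cm\log^2k}{(kG)(kb_k^2\eta_m)}\to0,
\]
because $kb_k^2\eta_m\ge kb_k^3\ge b^3$. Thus every coordinate moves by $O(\eta_m/m)$ in a
window. The explicit dependence on $p$ changes $Z$ by $O(Wh_m/P_m)=o(WG)$. It follows
that $\varphi$ varies by $O(1/m)$ in a window.

Over a full window, the second sine in \eqref{adler} therefore sums to
$O(1+W/m)=o(W)$, and $x_j$ changes by $WG(-\sin\varphi+o(1))$. Up to $o(WG)$, the change
of $Z$ is $\varkappa$ times that of $x_j$. Here $\varkappa=1+p/P_m\in[1,2]$ in case (a),
and $\varkappa=1$ in case (b), where $|\nabla D|=o(1)$. So $\varphi$ changes by
\[
\frac\varkappa m\big(-\sin\varphi+o(1)\big).
\]
This is negative near $\pi/2+2\pi\mathbb Z$ and positive near $-\pi/2+2\pi\mathbb Z$.
Hence $\varphi$ can pass the first point of the former set above its initial value, or
the first point of the latter set below it, by at most $O(1/m)$. It stays within
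$2\pi+O(1/m)<7$ of its initial value.
\end{proof}

\subsection{One base frequency: Proof of Theorem \ref{T2}}
\paragraph{The environment.}
Let $\bc_\emptyset$ be the center of $\mathcal B$. Take $h_0$ so small that all the sets
below lie in the concentric ball of half the radius. For $|w|=m$, let $K_w$ be the open
ball of radius $ch_m$ about $\bc_w$. Let $K_w^+\supset K_w$ be the set of points at
distance less than $ch_m$ from $E_w$ that lie strictly on the same side of
$\mathcal H_w$ as $\bc_w$. Both sets are convex.

Level $m$ \emph{calls} during the $2mP_m$ steps that begin whenever
$S\equiv T_m\pmod{2T_m}$. Calls of levels $m$ and $m+1$ begin at least $T_m$ steps
apart, so they do not overlap for $m\ge m_0$, with $m_0$ large. The \emph{region} of a
word $w$ of length $m\ge m_0$ is $K_w^+$ while level $m$ calls, is empty while level
$m+1$ calls, and is $K_w$ otherwise.

At any time the regions are pairwise disjoint. For edges without a common vertex this
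is Lemma \ref{Ltree}. Siblings are separated by their hyperplane. If $w'$ is a child of
$w$, then $K_{w'}$ misses $K_w^+$ by Lemma \ref{Ltree}, and $K_{w'}^+$ is used only when
the region of $w$ is empty.

On the region of $w$, give node $j$ the wave with tone $n_j\omega_w$ and displacement
$c_{w,j}-a_j$, with signs alternating from beat to beat. Let $f_j$ be the sum of these
waves. The regions of level $m$ are constant on aligned pairs of beats, so
$\E f_j=0$. By \eqref{norm}, $\|f_j(S,\cdot)\|_\beta\le\epsilon_0$ if $m_0$ is large.

\paragraph{Motion in one wave.}
Fix $\omega$ satisfying \eqref{gap}, with $\omega/\pi$ irrational, and assume
\eqref{noise}. Put $\mathbf n=(n_1,\dots,n_N)$ and define the rest point
\[
\bc_m^*=\bc_{w(m)}+\ell_m\vartheta_m\mathbf n.
\]
For the waves of $w(m)$, the quantity in Lemma \ref{Llock} equals
$c^*_{m,j}+(1+p/P_m)(x_{j,k}-c^*_{m,j})$. Hence $(1+p/P_m)(\bx_k-\bc_m^*)$ is constant
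up to $O(\eta_m)$ during a beat. Each full beat halves $\bx_k-\bc_m^*$ up to $O(\eta_m)$,
and these errors sum geometrically. This gives the following statement, at
$m$-admissible times.
\begin{itemize}
\item[($*$)] Up to and including its first exit from the core of the region of $w(m)$,
the iterate stays within $C_2\eta_m$ of the segment from its starting point to
$\bc_m^*$. After $2m$ full beats it stays within $C_2\eta_m$ of $\bc_m^*$.
\end{itemize}
The constant $C_2$ does not depend on $m$. In particular, no exit occurs as long as the
core contains the relevant $C_2\eta_m$-neighborhood.

\paragraph{Descent of the tree.}
Given a large $k_0$, choose $m$ with $T_m\le k_0<T_{m+1}$. Let $\mathcal V_{k_0}(\omega)$
be the ball of radius $ch_m/2$ about $\bc_{w(m)}$. With probability
$1-O(mP_m/T_m)\to1$, level $m+1$ does not call during the first $(2m+1)P_m$ steps. On
this event, since $\ell_m=o(h_m)$, statement ($*$) brings the iterate within $C_2\eta_m$
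of $\bc_m^*$. It stays there until level $m+1$ next calls, which happens within
$2T_{m+1}$ steps.

Suppose now that level $m+1$ begins a call while the iterate is within $C_2\eta_m$ of
$\bc_m^*$. Put $w'=w(m+1)$. The entries of $\mathbf n$ are positive, and the last letter
of $w'$ is the sign of $\vartheta_m$. So $\bc_m^*$ lies on the same side of
$\mathcal H_{w'}$ as $\bc_{w'}$, at distance at least $\ell_m/m^2$ from it. It is also
within $o(h_m)$ of $E_{w'}$. Since $\eta_m=o(\ell_m/m^2)$, convexity shows that the
segment from the iterate to $\bc_{m+1}^*$ lies in $K_{w'}^+$, at a depth that exceeds
any fixed multiple of $\eta_m$ for large $m$. By ($*$), the call ends with the iterate
within $C_2\eta_{m+1}$ of $\bc_{m+1}^*$. This is deep inside $K_{w'}$, so the iterate
stays there until level $m+2$ next calls.

From the start of a call of level $l$ to the next call of level $l+1$ there are between
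$T_l$ and $2T_{l+1}$ steps. So $k\asymp T_l$ whenever the waves of $w(l)$ are in use, and
these times are $l$-admissible. The induction therefore continues forever, and
\[
\ba_k\to\ba^\dagger(\omega):=\lim_m\bc_{w(m)}\in\mathcal B.
\]
The two exceptional events have probability tending to zero, uniformly in the initial
point. \qed

\subsection{Independent frequencies: Proof of Theorem \ref{T3}}
Now only node 1 is driven by waves. The other nodes store the digits of $\Omega_1$ by
following their own gradients. Write points as $(x,\by)\in\R\times\R^d$, and put
$\zeta=1/(1-x)$ for $x<1$. Take $\bc_\emptyset=0$ and $h_0$ small, so that the tree and
its neighborhoods lie in $(-\frac12,\frac12)^d$. Only levels $m\ge m_0$ are used, with
$m_0$ large.

\paragraph{The expected game.}
Let $\sigma$ be a smooth function supported in $[0.2,0.8]$, equal to $-1$ on
$[0.25,0.45]$ and to $1$ on $[0.55,0.75]$. For $x<1$ put
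\[
\mathbf q(x)=\sum_{m\ge m_0}\frac{h_{m+1}}{z\tau\log2}\,\sigma(\zeta-m)\,\mathbf e_{m+1},
\qquad\chi(x)=2^{-\frac32(1/d+\epsilon)\zeta}.
\]
Extended by zero to $x\ge1$, both functions are smooth, and
$|\mathbf q'|^2+|\chi'|^2\le C\chi$ on $[-1,1]$. Up to a cutoff away from the actions
played, let
\[
\bar r_1=-\tfrac12\Lambda x^2,\qquad
\bar r_{i+1}=y_iq_i(x)-\tfrac12\chi(x)y_i^2\quad(1\le i\le d).
\]
Then $F=(-\Lambda x,\ \mathbf q(x)-\chi(x)\by)$ and $F(0)=0$. For large $\Lambda$, the
symmetric part of the Jacobian of $F$ is negative definite at all points of the box
with $x<1$. So the game is monotone and A4 holds with $\ba^*=0$.

\paragraph{The environment.}
Fix a small $\kappa>0$ and smooth functions with values in $[0,1]$ as follows:
\begin{itemize}
\item $\rho$ equals $1$ on $[0.33,0.37]$ and is supported in $[0.3,0.4]$;
\item $\theta_1(t)=1$ for $t\ge-1$, and $\theta_1(t)=0$ for $t\le-1-\kappa$;
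\item $\theta_2$ equals $1$ on $[-\frac12,1]$ and is supported in $[-\frac34,1+\kappa]$.
\end{itemize}
For $|w|=m$ use the coordinates $v=\zeta-m$ and
$t=\langle\by-\bc_w,\mathbf e_{m+1}\rangle/h_{m+1}$, and put
\[
U(v,t)=2-2\rho(v)\theta_1(t)-4\rho(v-0.3)\theta_2(t).
\]
We call the two dips of $U$ the first and second \emph{gates}. Let $K_w$ be the set where
$-0.1<v<1.1$ and $\by$ is at distance less than $ch_{m+1}$ from the segment joining the
two children of $\bc_w$. These sets are convex, and those of one level are disjoint by
Lemma \ref{Ltree}. On $K_w$, give node 1 the wave with tone $\omega_w$ and displacement
$\ell_mU$, which is of type (b).

Let $\iota_m$ be the binary digit of $S$ with place value $P_m$. Level $m$ is switched on
only when $\iota_m=1$ and $\iota_{m+1}=0$, and its sign is $(-1)^{\iota_{m+2}}$. Thus it
is on for whole beats, with pauses of length $O(P_m)$, and adjacent levels are never on
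together. Let $f_1$ be the sum of these waves, and let $f_j=0$ for $j\ge2$. Then
$\E f_1=0$, and A2 follows from \eqref{norm}.

\paragraph{Equations of motion.}
We may take $\Omega_1\in(0,2\pi)$. Assume that $\omega=\Omega_1$ satisfies \eqref{gap},
and that no $\Omega_j$ or $\Omega_i\pm\Omega_j$ $(i\ne j)$ is in $\pi\mathbb Z$. This
excludes a null set. \emph{Stage $m$} is the passage from $v=0.15$ to $v=1.15$, with
$w=w(m)$. Suppose for now that its times are admissible for $m$ and $m+1$ and have
bounded ratios, and that $\by$ stays within $C\kappa h_m$ of $E_{w(m+1)}$. These
properties are verified inductively below.

By Lemma \ref{Llock}, a beat of level $m$ in the core of $K_w$ changes $x$ by
\begin{equation}\label{xmove}
\ell_m(U+\vartheta_m)+O(\eta_m),
\end{equation}
with $U$ evaluated at the end of the beat. A pause changes $x$ by $o(\eta_m)$, by
\eqref{back} and \eqref{scales}. Recall that $\eta_m=o(\ell_m/m^2)$. Consider a fixed
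interval of values of $v$. If $U+\vartheta_m\le-m^{-2}$ on it, it cannot be crossed to
the right. If $U+\vartheta_m\ge m^{-2}$ on it, it cannot be crossed to the left, and it is
crossed to the right in $O(P_m/\ell_m)=o(k)$ steps, since its length in $x$ is
$O(m^{-2})$.

The same holds for the overlap $0.85\le v\le1.15$, provided $\by$ is within $C\kappa h_m$
of $\bc_{w(m+1)}$. There both levels have $U=2$, and their cutoff layers are far apart. A
beat in which the iterate meets a cutoff layer moves it by $O(\ell_m)$, and sets it back
by at most $O(\eta_m)$. Indeed, Lemma \ref{Llock} applies on one side of the layer,
\eqref{back} applies on the other, the layer has width $O(\eta_m)$, and single steps are
$o(\eta_m)$. Meanwhile each beat of the other level advances $x$ by an amount of order
$\ell_m$.

During stage $m$, the payoffs $\bar r_j$, $j\ge2$, and their first two derivatives are
$O(m^4h_m)$ near the trajectory. Expand as in \eqref{taylor} and sum the oscillating terms
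by parts, using $|\bx_{k+1}-\bx_k|\le Cg_k$. The total error is$O(m^4h_m(kg_k^2+b_k))=o(h_m)$, and $\chi=o(h_m)$. So between times $k$ and $l$ of the
stage, $\by$ changes by $z\sum_{k\le i<l}\mathbf q(x_i)/i+o(h_m)$. In other words,
\begin{equation}\label{ymove}
t_l-t_k=\frac1{\tau\log2}\sum_{k\le i<l}\frac{\sigma(v_i)}i+o(1),
\end{equation}
and the other coordinates of $\by$ change by $o(h_m)$.

\paragraph{One stage.}
Suppose that stage $m$ starts with $|\by-\bc_w|\le C\kappa h_m$, so that $t=O(\kappa)$.

If $\vartheta_m<0$, the iterate reaches the first gate in $o(k)$ steps. It cannot cross
while $t\ge-1$, because then $U+\vartheta_m\le-m^{-2}$ on $[0.33,0.37]$. While it waits,
$\sigma=-1$, so $t$ decreases according to \eqref{ymove}. The gate has disappeared once
$t\le-1-\kappa$. Hence the iterate leaves with $t\in[-1-\kappa-o(1),-1+o(1)]$. For such
$t$ the second gate is absent, and the stage ends in $o(k)$ more steps.

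If $\vartheta_m>0$, then $U+\vartheta_m\ge m^{-2}$ at the first gate, so the iterate passes
it in $o(k)$ steps with $t$ still $O(\kappa)$. At the second gate it is blocked while
$t\le1$, because $U+\vartheta_m\le-1$ on $[0.63,0.67]$. There $\sigma=1$, so $t$ increases.
The iterate leaves with $t\in[1-o(1),1+\kappa+o(1)]$, and the stage ends in $o(k)$ more
steps.

In both cases the active coordinate of $\by$ ends within $2\kappa h_{m+1}$ of that of
$\bc_{w(m+1)}$, whatever its initial error. Each coordinate is active once in every $d$
stages. So errors do not accumulate: $|\by-\bc_{w(m+1)}|\le C\kappa h_{m+1}$ at the end
of the stage, with $C$ independent of $m$ and $\kappa$. For small $\kappa$, the point $\by$
therefore stays deep inside the required neighborhoods. By \eqref{ymove}, each stage
increases $\log_2k$ by $\tau+O(\kappa)$. If $\kappa$ is small compared with $\epsilon$ and
the first stage has $k\asymp T_m$ with $m$ large, all later times are admissible. This
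closes the induction.

Finally, given a large $k_0$, choose $m$ with $T_m\le k_0<T_{m+1}$. Start anywhere in the
open set where $0.15<v<0.2$ and $|\by-\bc_{w(m)}|<\kappa h_m$. The iterate passes through
all later stages. Thus $\zeta\to\infty$, and $a_{1,k}\to1$. \qed

\end{document}
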